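\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Square-Root Law for Robust and Tractable M-estimators in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters, including nuisance parameters, an M-estimator needs in order to be both robust and tractable in $p$-dimensional linear regression, when a fraction $\delta$ of the covariates and responses is arbitrary. The loss may be any twice continuously differentiable function with polynomial growth bounds. We work with the population risk, small fixed $\delta$ and large $p$. The noise is Gaussian, and the unknown design is well conditioned, sub-Gaussian and satisfies a Poincar\'e inequality. Let $k\ge1$ be an integer and $k<a<k+1$. If every stationary point must be accurate, the best bias attainable with $p^{2a}$ parameters is of exact order $\delta^{1-1/(2k)}$, and a convex loss attains it. If only the approximate local minimizers must be accurate, at tolerance $e^{-\log^3p}$, the same order is optimal with $p^{a}$ parameters. Thus allowing saddle points halves the exponent, and no tractable M-estimator of fixed polynomial size attains the optimal order $\delta$. The lower bounds use no complexity hypothesis. We also give a finite-sample result for a known well-conditioned sub-Gaussian design, symmetric noise and bounded coefficients. Under standard conditions on the residual loss, every local minimizer of an explicit objective with $7p$ parameters has error $O(\delta+\sqrt{p/n})$.
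\end{abstract}

\section{Introduction}

An M-estimator is useful on contaminated data only if outliers cannot move it far and local search can find it. Zhang, Mei, Shi and Xu \cite{zmsx} call these two properties \emph{robustness} and \emph{tractability}. They establish both for many non-convex regression losses when a small fraction of the \emph{responses} is corrupted. Their covariates are clean, and in that case the convex Huber loss has the same two properties. The main reason for using a non-convex loss is to resist outlying covariates, or leverage points. This leaves two questions. How robust can a tractable M-estimator be in the presence of leverage points? And what does non-convexity contribute?

We study both questions in the full gross error model
\begin{equation}\label{model}
z=(x,y)\sim P=(1-\delta)P_{\theta_0}+\delta Q .
\end{equation}
Under $P_{\theta_0}$ we have $y=\ip{\theta_0}{x}+\epsilon$, while $Q$ is an unknown law on $\R^p\times\R$. Many M-estimators fit nuisance parameters, such as a scale or a scatter matrix, so we consider the general problem
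\begin{equation}\label{general}
\underset{\omega}{\text{Minimize:}}\quad \frac1n\sum_{i=1}^n\ell(\omega;z_i),\qquad\text{subject to:}\quad\omega\in\Omega\subset\R^m .
\end{equation}
The estimate of $\theta_0$ is an arbitrary function $\vartheta(\omega)$ of the solution. We call $m$ the \emph{size} of the M-estimator.

In the first part, we find the optimal bias of the population version of (\ref{general}), over all smooth losses of a given size. There are two common notions of tractability. The first-order notion asks that every stationary point be accurate. It covers convex losses, and also risks with a unique stationary point as in \cite{zmsx}. The second-order notion asks this only of approximate local minimizers, and so allows saddle points. Suppose that the noise is Gaussian and that the design is unknown, well conditioned, sub-Gaussian and satisfies a Poincar\'e inequality. For small $\delta$ and $p\to\infty$, Theorem \ref{main} shows that the following sizes suffice up to logarithmic factors, and that no exponent can be lowered.
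\begin{center}
\begin{tabular}{l|cccc}
order of the bias & $\delta^{1/2}$ & $\delta^{3/4}$ & $\delta^{5/6}$ & $\delta^{1-1/(2k)}$\\ \hline
all stationary points accurate & $p^2$ & $p^4$ & $p^6$ & $p^{2k}$\\
all approximate local minimizers accurate & $p$ & $p^2$ & $p^3$ & $p^{k}$
\end{tabular}
\end{center}
Convex losses attain the first row. In this setting, therefore, non-convexity does not improve the exponent unless inaccurate saddle points are allowed, and then it halves the exponent.

In the second part, we turn the smallest non-convex construction into a finite-sample estimator. It attaches weights $1/(1+\|U^Tx\|_2^2)$ to a bounded residual loss, and minimizes jointly over $\theta$ and a $p\times6$ matrix $U$. Suppose that $\theta_0$ lies in a fixed ball, and that the sub-Gaussian design law is known or clean unlabeled covariates are available. Under conditions like those of \cite{zmsx}, every local minimizer then has error $O(\delta+\sqrt{p/n})$ (Theorem \ref{finite}). The objective does not involve $\delta$.

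\subsubsection*{Related works}

Landscapes of non-convex regression losses with clean covariates are studied in \cite{mbm,zmsx,ms}. Loh \cite{loh} gives local guarantees with fixed covariate weights. For contaminated responses alone, Diakonikolas et al.\ \cite{dgkpx} recently found the minimax rate and a statistical query barrier. With leverage points, the minimax rate for Gaussian regression is $\delta+\sqrt{p/n}$, and regression depth attains it \cite{cgr,gao}. The classical generalized M-estimators have a bias that grows with $p$ \cite{myz,hs}.

Polynomial-time algorithms with dimension-free error use filtering \cite{dkos,pjl} or sum-of-squares programs. The rates $\delta^{1-1/(2k)}$ are familiar from the latter \cite{bp}. Our use of weights that depend only on $x$ is close to the covariate filtering of Pensia, Jog and Loh \cite{pjl}. The order $\delta$ was first reached efficiently by Diakonikolas, Kane, Pensia and Pittas \cite{dkpp}, for standard Gaussian design, Gaussian noise, given $\delta$ and $n\ge(p/\delta^2)\,\mathrm{polylog}(p/\delta)$. Their algorithm is much faster than ours and needs no fixed bound on $\theta_0$. Theorem \ref{finite} removes the logarithms and both Gaussian assumptions.

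Benign landscapes for robust estimation are known when one optimizes a separate weight for each observation \cite{cdgs,zjs,ort}. Those objectives are not of the form (\ref{general}). Lower bounds are known for convex residual losses \cite{ckmy} and for the dimension of exactly consistent convex surrogates \cite{ffw}. We know of no published work that determines the optimal bias as a function of the size, under either notion of tractability.

Several of our ingredients come from elsewhere. The hard models hide a direction by matching moments, as in statistical query lower bounds \cite{dks,dkos}. The use of nonnegative polynomials and of a heavier-tailed reference response follows \cite{dkpps}. Reducing a small formulation to low-degree polynomials is in the spirit of \cite{clrs}. Replacing a matrix by a thin factor goes back to Burer and Monteiro \cite{bm}; see also \cite{mmmo}. Iterating the Poincar\'e inequality on centered polynomials is from \cite{ks,ll}, and repeated recentering is from \cite{cdg}.

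\textbf{Notations.} $\E$ denotes expectation under the clean law $P_{\theta_0}$, and a subscript indicates any other law. Tensors carry the Frobenius inner product and norm. We write $B_2^p(r)=\{\theta:\|\theta\|_2\le r\}$, and $\varphi$ for the standard normal density. The positive constants $c,C$ may change from line to line and never depend on $p$, $n$ or $Q$.

\textbf{Organization.} Section 2 treats the population risk and Section 3 the empirical risk. Section 4 specializes to Welsch's loss, and Section 5 concludes. All proofs are in the Appendix.

\section{M-estimators of polynomial size}

We use the following conditions on the clean data.

\begin{assumption}\label{a1}
\begin{description}
\item[(a)] The vector $x$ has mean zero, $\E e^{\ip{u}{x}}\le e^{\tau^2\|u\|_2^2/2}$ for all $u$, and $\E[xx^T]\succeq\gamma I$ with $\gamma>0$.
\item[(b)] The noise $\epsilon$ is symmetric and independent of $x$, and $\|\theta_0\|_2\le r$.
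\end{description}
\end{assumption}

\begin{assumption}\label{a2}
We have $\tau^2=2$, $\gamma=1/2$ and $\epsilon\sim N(0,1)$. Moreover $\mathrm{Var}f(x)\le3\,\E\|\nabla f(x)\|_2^2$ for every polynomial $f$.
\end{assumption}

Let $\mathcal M_\delta$ be the set of models (\ref{model}) that satisfy both assumptions and in which $Q$ has finite moments of all orders. No bound is placed on these moments; they only ensure that risks exist.

An \emph{M-estimator of size $m$} consists of a nonempty compact convex set $\Omega\subset\R^m$, a map $\vartheta:\Omega\to\R^p$, and a measurable loss $\ell$. On an open set containing $\Omega$, the loss must be twice continuously differentiable in $\omega$, with
\begin{equation}\label{growth}
|\ell(\omega;z)|+\|\nabla\ell(\omega;z)\|_2+\|\nabla^2\ell(\omega;z)\|_F\le(1+\|z\|_2)^{\log p}.
\end{equation}
Any polynomial bound of fixed degree gives (\ref{growth}) after rescaling, once $p$ is large. The estimator may depend on $p$, $r$ and $\delta$. We assume no equivariance, and $\ell$ and $\vartheta$ need not be easy to evaluate.

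The population risk is $R_P(\omega)=\E_P\ell(\omega;z)$. A point $\omega\in\Omega$ is \emph{stationary} if $\ip{\nabla R_P(\omega)}{\omega'-\omega}\ge0$ for all $\omega'\in\Omega$. It is an \emph{$\eta$-local minimizer} if it is a local minimizer over $\Omega$ of $R_P+q$, for some quadratic $q$ with $\|\nabla q(\omega)\|_2\le\eta$ and $\|\nabla^2q\|_{op}\le\eta$. In the interior of $\Omega$, this is the usual approximate second-order stationarity, up to a constant factor in $\eta$. We fix $\eta_p=e^{-\log^3p}$, which is eventually below every inverse polynomial, and define
\begin{align*}
\mathsf B_1(m)&=\inf\ \sup_{\mathcal M_\delta}\ \sup\{\|\vartheta(\omega)-\theta_0\|_2:\ \omega\text{ is stationary for }R_P\},\\
\mathsf B_2(m)&=\inf\ \sup_{\mathcal M_\delta}\ \sup\{\|\vartheta(\omega)-\theta_0\|_2:\ \omega\text{ is an $\eta_p$-local minimizer of }R_P\}.
\end{align*}
Both infima run over all M-estimators of size at most $m$.

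\begin{theorem}\label{main}
Fix $r\ge1$, $0<\delta\le10^{-5}$, an integer $k\ge0$ and $a\in(k,k+1)$. The following hold for all $p\ge p_0(r,\delta,a)$, with constants $c_k,C_k>0$ that depend only on $k$ and $r$.
\begin{description}
\item[(a)] If $k\ge1$, then
\[c_k\,\delta^{1-\frac1{2k}}\le\mathsf B_1(p^{2a})\le C_k\,\delta^{1-\frac1{2k}}.\]
A strictly convex loss of size $p^{2k}+p$ attains the upper bound.
\item[(b)] If $k\ge1$, then
\[c_k\,\delta^{1-\frac1{2k}}\le\mathsf B_2(p^{a})\le C_k\,\delta^{1-\frac1{2k}}.\]
A loss of size at most $C_kp^k\log p$ attains the upper bound.
\item[(c)] If $k=0$, then $\mathsf B_1(p^{2a})=\mathsf B_2(p^a)=r$, the worst-case error of the constant estimate $0$. This remains true if the design is known to be $N(0,I)$.
\end{description}
\end{theorem}

We make three remarks. First, the models in $\mathcal M_\delta$ determine $\theta_0$ to within $O(\delta)$. Indeed, if $\theta_0$ and $\theta_0+bv$, with $\|v\|_2=1$, yield the same $P$, then their clean laws are within total variation $\delta/(1-\delta)$. The mean of $\mathrm{sign}\{\ip vx(y-\ip{\theta_0}x)\}$ is $0$ under one and at least $cb$ under the other. The larger bias in Theorem \ref{main} is therefore a cost of requiring a tractable M-estimator, and no fixed polynomial size removes it as $\delta\to0$.

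Second, only the upper bound in (b) uses the Poincar\'e inequality. The other statements hold unchanged for the larger class in which it is dropped. For $k=1$ it is not needed in (b) either, by Theorem \ref{finite}(b).

Third, the exponents have a simple source. The gradient at a point consists of $m$ expectations, and the Hessian of about $m^2$. We show that polynomially fewer than $p^{2k+2}$ expectations, however they are chosen, detect no more than nonnegative polynomials of degree $2k$. Conversely, the next lemma shows that a Hessian can test all second moments of a feature vector without storing them.

\begin{lemma}\label{lev}
For $\phi\in\R^d$ and $U\in\R^{d\times6}$ with $\|U\|_F\le1$, put $u=U^T\phi$ and $w=1/(1+\|u\|_2^2)$. Given a unit vector $v\in\R^d$, put $\xi=\ip v\phi$ and choose orthonormal $e_1,\dots,e_5\in\R^6$ orthogonal to $U^Tv$. Let
\[
U_i(s)=U+s\,ve_i^T\quad\text{if }\|U\|_F<1,\qquad U_i(s)=U\cos s+ve_i^T\sin s\quad\text{if }\|U\|_F=1,
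\]
and set $\iota=0$ in the first case and $\iota=1$ in the second. These five curves stay in the unit ball for small $|s|$. The sum of the second derivatives of $w$ along them at $s=0$ is
\begin{equation}\label{D}
D=w^2\xi^2\Big(8w\sum_{i=1}^5\ip u{e_i}^2-10\Big)+10\,\iota\,w^2\|u\|_2^2\ \le\ \frac52-2w^2\xi^2 .
\end{equation}
\end{lemma}

Thus a large weighted second moment in any direction creates negative curvature in $U$.

\section{An M-estimator of linear size in finite samples}

We now observe $n$ points. A fixed but unknown set of at least $(1-\delta)n$ of them is i.i.d.\ from $P_{\theta_0}$. The others are arbitrary and may depend on the clean points. Samples from (\ref{model}) are covered by conditioning on which points are outliers. We drop Assumption \ref{a2}, and use a residual loss like those of \cite{mbm,zmsx}.

\begin{assumption}\label{a3}
The function $\rho\ge0$ is even and three times continuously differentiable. With $\psi=\rho'$, the functions $\rho,\psi,\psi',\psi''$ are bounded. The function $h(t)=\E\psi(t+\epsilon)$ is positive for $t>0$, and $h'(0)>0$.
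\end{assumption}

Let $w_U(x)=1/(1+\|U^Tx\|_2^2)$. For a reference law $\nu$ on $\R^p$, put $Z(U)=\E_\nu w_U(x)$. The estimator solves
\begin{align}
\underset{\theta\in\R^p,\ U\in\R^{p\times6}}{\text{Minimize:}}\quad&\hat R_n(\theta,U)=\frac1n\sum_{i=1}^n\frac{w_U(x_i)}{Z(U)}\,\big\{1+\rho(y_i-\ip\theta{x_i})\big\},\label{est}\\
\text{subject to:}\quad&\|\theta\|_2\le r,\quad\|U\|_F\le1.\nonumber
\end{align}
At $U=0$ this is the objective of \cite{zmsx}, plus a constant. For $\pi\in(0,1)$, write
\[\zeta=\sqrt{\{p+\log(1/\pi)\}/n}.\]
We need uniform convergence without logarithmic factors.

\begin{lemma}\label{unif}
Let $(x_i,\epsilon_i)$, $i\le n$, be i.i.d.\ and satisfy Assumption \ref{a1}, and let $\zeta\le1$. Suppose that $G:\R^8\times\R\to\R$ satisfies $|G(s,\epsilon)|+\|\nabla_sG(s,\epsilon)\|_2\le M(1+\|s\|_2^2)$. Then, with probability at least $1-\pi$,
\[
\sup_{B\in\R^{p\times8},\ \|B\|_F\le M}\Big|\frac1n\sum_{i=1}^nG(B^Tx_i,\epsilon_i)-\E G(B^Tx,\epsilon)\Big|\le C(M,\tau)\,\zeta .
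\]
\end{lemma}

\begin{theorem}\label{finite}
Let Assumptions \ref{a1} and \ref{a3} hold and let $\delta\le1/2$. There is a constant $C$, depending only on $\tau,\gamma,r,\rho$ and the noise law, such that the following hold with probability at least $1-\pi$, simultaneously for all values of the outliers.
\begin{description}
\item[(a)] Let $\nu$ be the design law, or the empirical law of $n$ further independent draws from it. Every local minimizer of (\ref{est}) satisfies $\|\theta-\theta_0\|_2\le C(\delta+\zeta)$.
\item[(b)] Let $\nu$ be the point mass at $0$, so that $Z\equiv1$. Every local minimizer satisfies $\|\theta-\theta_0\|_2\le C(\sqrt\delta+\zeta)$.
\item[(c)] From any feasible start with $\|U\|_F=1$, a descent method using gradients and Hessians reaches a point with the corresponding error bound. The number of steps is polynomial in $n$ and $\max_i\|x_i\|_2$.
\end{description}
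Part (a) with $\nu$ the design law, and part (b), also hold with $\zeta=0$ for the population risk, whenever $Q$ has finite moments.
\end{theorem}

For Gaussian design and noise, the rate in (a) is minimax \cite{cgr,gao}. By Theorem \ref{main}(b), the order $\sqrt\delta$ in (b) is optimal among second-order tractable M-estimators of size $p^a$, $a<2$, that do not know the design. The gain in (a) comes from the normalization by $Z(U)$. It makes the clean risk at $\theta_0$ constant in $U$, so clean points cannot hide the negative curvature caused by outliers. For (c), one may first delete all points with $\|x_i\|_2>C\sqrt n$. With high probability this deletes no clean point.

\section{Example}

Consider Welsch's exponential squared loss $\rho_\alpha(t)=(1-e^{-\alpha t^2/2})/\alpha$, with $\alpha>0$ fixed. This is the main non-convex example of \cite{zmsx}.

\begin{corollary}\label{cor}
Let $x\sim N(0,I)$ and $\|\theta_0\|_2\le r$. Use $\rho_\alpha$ and $\nu=N(0,I)$ in (\ref{est}).
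\begin{description}
\item[(a)] Suppose that the noise is independent of $x$, with a symmetric density that is strictly decreasing on $(0,\infty)$. With probability at least $1-\pi$, every local minimizer has error at most $C(\delta+\zeta)$.
\item[(b)] Let $\epsilon\sim N(0,1)$, $r\ge1$ and $0<\delta\le10^{-5}$, and let $p$ be large. For some $\theta_0$ and $Q$, the population version of (\ref{est}) has a stationary point with error at least $r$. The same is true of the unweighted Welsch risk on $B_2^p(r)$.
\end{description}
\end{corollary}

Part (a) allows Cauchy noise, for instance. Part (b) shows that the weights do not remove inaccurate stationary points. For small $\delta$, they ensure that none of these points is a local minimizer.

\section{Conclusions}

For the class $\mathcal M_\delta$, we have found the optimal order of the population bias of tractable M-estimators of size $p^a$, away from the integer thresholds. Convex losses are optimal when every stationary point must be accurate, and allowing saddle points halves the exponent of the size. When the design law is known, $7p$ parameters give error $O(\delta+\sqrt{p/n})$ at every local minimizer.

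Our constants depend on $r$, and we have not estimated $p_0$ or optimized the range of $\delta$. We do not know whether the upper bound in Theorem \ref{main}(b) holds for $k\ge2$ without the Poincar\'e inequality. Nor do we know whether its lower bound holds for exact local minimizers.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lev}:}
The matrix $ve_i^T$ has unit norm and is orthogonal to $U$, so the curves are feasible. The function $q(s)=\|U_i(s)^T\phi\|_2^2$ has $q'(0)=2\xi\ip u{e_i}$ and $q''(0)=2\xi^2-2\iota\|u\|_2^2$. The second derivative of $1/(1+q)$ is $2w^3q'^2-w^2q''$. Summing over $i$ gives the identity in (\ref{D}). The inequality follows from $w\|u\|_2^2\le1$ and $w^2\|u\|_2^2\le1/4$. \qed

\medskip
All the upper bounds use the following weighted version of an estimate from \cite{mbm,zmsx}.

\begin{lemma}\label{drift}
Let Assumption \ref{a1} hold. Let $\psi$ be bounded, odd and continuous, and suppose that $h(t)=\E\psi(t+\epsilon)$ is positive for $t>0$, with $h'(0)>0$. For each $M$ there is $c>0$ with the following property. Suppose that $w(x)\in(0,1]$ and $\chi(x)\in\{0,1\}$ satisfy $\E[1/w]\le M$ and $\E[1-\chi]\le c$. If $\theta=\theta_0+bv$, with $\|v\|_2=1$ and $0\le b\le2r$, and $\xi=\ip vx$, then
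\[\E[\chi w\,\psi(\ip\theta x-y)\,\xi]\ge cb .\]
\end{lemma}

\begin{proof}
The left side equals $\E[\chi w\,h(b\xi)\xi]$. Since $h$ is odd, the integrand is nonnegative. The event $\mathcal E=\{\chi=1,\ w\ge1/s,\ |\xi|\le s\}$ fails with probability at most $c+M/s+\tau^2/s^2$. As $\E\xi^4\le C\tau^4$, Cauchy--Schwarz gives $\E[\xi^2\mathbf 1_{\mathcal E}]\ge\gamma/2$ for large $s$ and small $c$. On $\mathcal E$ the integrand is at least $bH\xi^2/s$, where $H=\inf_{0<t\le2rs}h(t)/t>0$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}: upper bounds}

For (c), take $\vartheta\equiv0$. Now let $k\ge1$. Constants depend only on $k$ and $r$. Put $\chi(x)=\mathbf 1\{\|x\|_2\le p\}$, so that $\E[1-\chi]\le2/p$.

In both constructions, $\vartheta(\omega)$ is a block $\theta\in B_2^p(r)$ of $\omega$. We may assume $\theta\ne\theta_0$, and write $\theta=\theta_0+bv$ and $\xi=\ip vx$ as in Lemma \ref{drift}. At each point under consideration, we shall find a weight $w(x)\in(0,1]$ with
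\begin{equation}\label{goal}
\E[1/w]\le C,\qquad\E_P[\chi w^2\xi^{2k}]\le C,\qquad\E_P[\chi w\,\psi(\ip\theta x-y)\xi]\le1/p .
\end{equation}
Here $\psi$ is the derivative of $\sqrt{1+t^2}$, which meets the conditions of Lemma \ref{drift}. By H\"older's inequality and $w^{2k}\le w^2$,
\[
\delta\,\E_Q[\chi w|\xi|]\le\delta^{1-\frac1{2k}}\big(\delta\,\E_Q[\chi w^2\xi^{2k}]\big)^{\frac1{2k}}\le C\delta^{1-\frac1{2k}} .
\]
Lemma \ref{drift} then gives $(1-\delta)cb\le1/p+C\delta^{1-1/(2k)}$, which is the required bound for large $p$. It remains to obtain (\ref{goal}). We write
\[\bar\rho(\theta;z)=\sqrt{1+(y-\ip\theta x)^2}-\sqrt{1+y^2}.\]
This function is convex in $\theta$, and $|\bar\rho|\le rp$ when $\chi=1$.

\medskip\noindent\emph{Part (a).}
Let $\mathcal A$ be the convex hull of $\{u^{\otimes2k}:\|u\|_2=1\}$. For $A\in\mathcal A$, put $q_A(x)=\ip A{x^{\otimes2k}}\ge0$ and $w=1/(1+q_A)$. On $\Omega=B_2^p(r)\times\mathcal A$, use a positive multiple, small enough for (\ref{growth}), of
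\[
\chi w\,(1+\lambda^2\bar\rho)+\|A\|_F^2+\lambda^3\|\theta\|_2^2,\qquad\lambda=p^{-4k-2}.
\]
When $\chi=1$ and $p$ is large, $1+\lambda^2\bar\rho\in[1/2,2]$. Since $w$ is convex in $A$, the two diagonal blocks of the Hessian are at least $2I$ and $2\lambda^3I$. The off-diagonal block has norm at most $\lambda^2p^{2k+1}=\lambda^{3/2}$. Hence the loss is strictly convex.

Let $(\theta,A)$ be stationary. We have $\E q_A\le\sup_{\|u\|_2=1}\E\ip ux^{2k}\le C$, which is the first bound in (\ref{goal}). Moving $A$ towards $v^{\otimes2k}$ gives
\[
\E_P[\chi w^2(\xi^{2k}-q_A)(1+\lambda^2\bar\rho)]\le2\ip A{v^{\otimes2k}-A}\le\tfrac12 .
\]
As $w^2q_A\le1/4$, it follows that $\E_P[\chi w^2\xi^{2k}]\le2$. Moving $\theta$ towards $\theta_0$ bounds the third quantity in (\ref{goal}) by $2\lambda r\le1/p$. This proves the upper bound in (a).

(The set $\mathcal A$ can be replaced by its degree-$2k$ sum-of-squares relaxation, which has a semidefinite description. The bound $\E q_A\le C$ is then the main theorem of \cite{dhpt}. We do not need this.)

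\medskip\noindent\emph{Part (b), step 1: combining stages.}
The parameter will consist of $t_*\le C\log p$ blocks. Each lies in a Euclidean ball of radius at most $p^C$ and dimension at most $6p^k$. Block $t$ has a stage loss $\ell_t$, which depends only on blocks $1,\dots,t$. Because of the cutoff $\chi$, the left side of (\ref{growth}) for each $\ell_t$ will be at most $p^{C_0}$ near $\Omega$, uniformly in $z$. Put
\[\ell=\sum_{t=1}^{t_*}\lambda^t\ell_t,\qquad\lambda=p^{-C_0-2}.\]
This loss satisfies (\ref{growth}).

Fix an $\eta_p$-local minimizer, and move block $t$ alone. Along a feasible segment of unit speed, the derivative of $R_P$ is at least $-\eta_p$. Along a curve of Lemma \ref{lev}, the second derivative is at least $-2\eta_p$. Earlier stages are constant, and later stages contribute at most $2\lambda^tp^{-2}$ to either derivative. Also $\lambda^{-t_*}\le e^{C\log^2p}$. Hence, for large $p$, \emph{the corresponding derivatives of $\E_P\ell_t$ are at least $-1/p$.}

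A \emph{weighting stage} takes features $\phi(x)$ determined by earlier blocks. It adds a block $U$ with $\|U\|_F\le1$, and uses the loss $\chi w$, where $w=1/(1+\|U^T\phi\|_2^2)$. We then have $\E_P[\chi D]\ge-5/p$, so (\ref{D}) gives
\begin{equation}\label{stage}
\E_P[\chi w^2\ip V\phi^2]\le2\qquad\text{for every unit vector }V .
\end{equation}

\noindent\emph{Step 2: polynomial features.}
For symmetric tensors $T_i$ of order $i$, with $T_0=1$, define
\[
\Phi_j(x)=\sum_{i=0}^j\binom ji\mathrm{Sym}\big(x^{\otimes(j-i)}\otimes T_i\big).
\]
Let $\sigma_0=1$ and $\sigma_j^2=6j^2\sigma_{j-1}^2$. For $j=1,\dots,k$ in turn, we construct a block $T_j$ for which
\begin{equation}\label{ind}
\|\E\Phi_j\|_F\le\sigma_j,\qquad\mathrm{Cov}(\Phi_j)\preceq\sigma_j^2I .
\end{equation}
Both statements hold for $j=0$. Suppose that they hold for $j-1$. If $V$ is a symmetric tensor with slices $V_1,\dots,V_p$, then $\partial_l\ip V{\Phi_j}=j\ip{V_l}{\Phi_{j-1}}$. The Poincar\'e inequality gives
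\[
\mathrm{Var}\ip V{\Phi_j}\le3j^2\sum_l\E\ip{V_l}{\Phi_{j-1}}^2\le\sigma_j^2\|V\|_F^2,
\]
whatever $T_j$ is. So only the mean needs to be controlled.

\medskip\noindent\emph{Step 3: centering.}
We have $\E\Phi_j=T_j-T^*$, where $T^*$ depends on the design and on $T_1,\dots,T_{j-1}$. There is a number $\Lambda_j\in[\sigma_j,p^C]$, fixed in advance, with $\|T^*\|_F\le\Lambda_j$ for all admissible designs and earlier blocks. Start from the provisional value $T=0$ of $T_j$, and from $\Lambda=\Lambda_j$.

Suppose that $\|T-T^*\|_F\le\Lambda$ and $\Lambda\ge\sigma_j$. Form $\Phi_j$ with $T_j=T$, and put $\phi=\Phi_j/\Lambda$, so that $\E[\phi\phi^T]\preceq2I$. Add a weighting stage for the features $\phi/20$. Its weight satisfies
\[\E(1-w)^2\le\E(1-w)\le\E\|U^T\phi\|_2^2/400\le1/200 .\]
For a unit vector $V$, (\ref{stage}) and Cauchy--Schwarz give
\begin{align*}
|\ip V{\E_P[\chi w\phi]-\E\phi}|&\le\delta\,\E_Q[\chi w|\ip V\phi|]+\E\big[\{1-(1-\delta)\chi w\}|\ip V\phi|\big]\\
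&\le\sqrt{800\,\delta}+\sqrt2\big(\delta+\sqrt{2/p}+\sqrt{1/200}\big)\le\tfrac14 .
\end{align*}
Therefore $\bar T=T-\E_P[\chi w\Phi_j]$ is within $\Lambda/4$ of $T^*$.

Next add a block $T'$ in the ball of radius $2\Lambda_j$, with stage loss $\frac12\|T'-T+\chi w\Phi_j\|_F^2$. Its risk has gradient $T'-\bar T$ in this block, and $\bar T$ is feasible. By step 1, $\|T'-\bar T\|_F\le1/p$, so $\|T'-T^*\|_F\le\Lambda/2$. Replace $(T,\Lambda)$ by $(T',\Lambda/2)$ and repeat until $\Lambda<\sigma_j$. This takes a predetermined number of rounds, at most $C\log p$. The last block is $T_j$, and (\ref{ind}) holds.

\medskip\noindent\emph{Step 4: regression.}
Add a weighting stage for the features $\Phi_k$, and call its weight $w$. Then add the block $\theta$, with stage loss $\chi w\bar\rho$. The first bound in (\ref{goal}) follows from (\ref{ind}), and the third from step 1. For the second, note that
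\[
\ip{v^{\otimes j}}{\Phi_j}=\sum_{i=0}^j\binom ji\ip{v^{\otimes i}}{T_i}\,\xi^{j-i}.
\]
The mean of this expression is at most $\sigma_j$ in absolute value. By induction, $|\ip{v^{\otimes j}}{T_j}|\le C$ for all $j\le k$. Thus $\ip{v^{\otimes k}}{\Phi_k}$ is a monic polynomial in $\xi$ with bounded coefficients, and $\xi^{2k}\le C(1+\ip{v^{\otimes k}}{\Phi_k}^2)$. Applying (\ref{stage}) with $V=v^{\otimes k}$ completes the proof of (\ref{goal}). \qed

\subsection*{Proof of Theorem \ref{main}: lower bounds}

We use three lemmas. Lemma \ref{hard} gives regression models that nonnegative polynomials of low degree cannot detect. Lemma \ref{rank} extends this to every function space of small dimension. Lemma \ref{match} then produces outliers that reproduce prescribed expectations exactly. Below, $\E_t$ is expectation over $t\sim N(0,1)$, and $\mathcal P_+$ is the closed cone of nonnegative polynomials in $t$ of degree at most $2k+1$. Its members in fact have degree at most $2k$.

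\begin{lemma}\label{hard}
Let $b=r$ if $k=0$, and $b=c_k\delta^{1-1/(2k)}\le1$ if $k\ge1$, for a suitable $c_k>0$. There are a function $\Gamma:\R\to[1/2,3/2]$ with $\E_t\Gamma=1$ and $\E_t[t\Gamma]=0$, and a probability density $0<\mu(y)\le Ce^{-|y|}$, with the following property. The function $J(t,y)=\Gamma(t)\varphi(y-bt)/\mu(y)$ satisfies $\sup_y\E_tJ(t,y)^2<\infty$ and
\begin{equation}\label{dom}
\E_t[q(t)J(t,y)]\le(1+\delta/4)\,\E_tq\qquad\text{for all }y\in\R,\ q\in\mathcal P_+ .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $\Gamma$ and a centered normal density $\varphi_0$ such that
\begin{equation}\label{dom2}
\E_t[\Gamma q\,\varphi(y-bt)]\le\varphi_0(y)+\tfrac\delta8e^{-|y|}\qquad\text{whenever }q\in\mathcal P_+,\ \E_tq=1 .
\end{equation}
Indeed, let $\mu$ be the right side divided by $1+\delta/4$. Then (\ref{dom}) holds, and $J\le Ce^{b|t|}/\delta$ because $\varphi(s)\le Ce^{-|s|}$.

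If $k=0$, then $q=1$. Take $\Gamma=1$, and let $\varphi_0$ be the density of $N(0,1+r^2)$.

Let $k\ge1$. In the rest of this proof, constants depend only on $k$. Choose bounded functions $g_j$ with $\E_t[t^ig_j]=\mathbf 1\{i=j\}$ for $0\le i,j\le2k$; suitable polynomials restricted to $[-1,1]$ will do. For $\kappa>0$ and $L\ge1$, put
\[\Gamma=1-\kappa\sum_{j=1}^{2k}L^j\,\E_t[t^j]\,g_j .\]
Then $\E_t\Gamma=1$ and $\E_t[t\Gamma]=0$. We impose $\kappa L^{2k}=c'$, where $c'\le1$ is small enough that $|\Gamma-1|\le1/2$. We set $b=\kappa L$, so that $b^2\le\kappa\le1$.

Write $q=\sum_jq_jt^j$ and $M=\E_tq(Lt)$. By construction,
\[\E_t[\Gamma q]=1+\kappa q_0-\kappa M .\]
Since $q\ge0$, equivalence of norms on polynomials of degree at most $2k$ gives $|q_j|\le C$ and $|q_j|L^j\le CM$. Hence $|q_j|\le C\sqrt M/L$ for $j\ge2$.

The same bound holds for $j=1$. To see this, note that $0\le q(Ls)\le q_0+q_1Ls+CMs^2$ for $|s|\le1$, and that $q_0\le CM$. Taking $s=\pm\sqrt{q_0/(CM)}$ gives $|q_1|L\le2\sqrt{Cq_0M}$. (If $q_0=0$, then $q_1=0$.) As $\E_t[t\Gamma]=0$, we conclude that $|\E_t[t\Gamma q]|\le C\sqrt M/L$.

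Taylor's formula gives $\varphi(y-bt)\le\varphi(y)(1+bty)+Cb^2t^2e^{|t|}e^{-|y|}$. Therefore
\begin{align*}
\E_t[\Gamma q\,\varphi(y-bt)]&\le\varphi(y)\big(1+C\kappa-\kappa M+C\kappa|y|\sqrt M\big)+C\kappa e^{-|y|}\\
&\le\varphi(y)\big(1+C\kappa(1+y^2)\big)+C\kappa e^{-|y|}\ \le\ \varphi(y)+C\kappa e^{-|y|}.
\end{align*}
Take $\kappa=c''\delta$, with $c''\le c'$ small. Then $L\ge1$, (\ref{dom2}) holds with $\varphi_0=\varphi$, and $b=(c')^{1/(2k)}\kappa^{1-1/(2k)}$ has the stated form.
\end{proof}

Let $P_0$ be the law under which $x\sim N(0,I)$ and $y\sim\mu$ are independent. Write $\E_0$ for its expectation and $\|f\|$ for the norm in $L^2(P_0)$. For a unit vector $v$, let $I_v$ have density $J(\ip vx,y)$ with respect to $P_0$, and write $I_vf$ for the mean of $f$ under $I_v$.

Under $I_v$ we have $y=\ip{bv}x+\epsilon$, with independent $N(0,1)$ noise. The design has mean zero, and its density relative to $N(0,I)$ lies in $[1/2,3/2]$. So its covariance is at least $I/2$, and comparison with the Gaussian Poincar\'e inequality gives the constant $3$. Since $e^s-1-s\ge0$, its moment generating function at $u$ is at most $1+\frac32(e^{\|u\|_2^2/2}-1)\le e^{\|u\|_2^2}$. Thus $I_v$ satisfies Assumptions \ref{a1} and \ref{a2}, with $\theta_0=bv$.

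Fix $a'\in(2a,2k+2)$, and put $K=e^{\log^4p}$. From here to the end of the lower bound, constants may also depend on $\delta$, $r$ and $a'$.

\begin{lemma}\label{rank}
The following holds for all large $p$. For every subspace $\mathcal L\subset L^2(P_0)$ of dimension at most $p^{a'}$, every closed hemisphere contains a unit vector $v$ such that
\begin{equation}\label{good}
I_vf<(1+\delta/2)\,\E_0f+\|f\|/K\qquad\text{for all nonzero }f\in\mathcal L\text{ with }f\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. After normalizing, each $v$ in the hemisphere has an $f_v\in\mathcal L$ with
\[
f_v\ge0,\qquad I_vf_v=1,\qquad\E_0f_v\le(1+\delta/2)^{-1},\qquad\|f_v\|\le K .
\]
The pairs $(v,f)$ with these properties form a compact set with convex fibers. Choosing $f_v$ of least norm therefore makes $v\mapsto f_v$ measurable. Let $\E_v$ denote the uniform average over the hemisphere, and define
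\[
F(t,y)=\E_v\,\E_0\big[f_v\mid\ip vx=t,\ y\big]\ \ge0 .
\]
Then
\begin{equation}\label{F}
\int\E_t[FJ]\,d\mu=1,\qquad\int\E_tF\,d\mu\le(1+\delta/2)^{-1}.
\end{equation}
We shall show that $F(\cdot,y)$ is close to $\mathcal P_+$ on average, which contradicts (\ref{dom}).

\emph{A dimension bound.} Let $H_j$ be the orthonormal Hermite polynomials, and put $H_{j,v}(x)=H_j(\ip vx)$. In $\mathcal H=L^2(N(0,I))$ we have $\ip{H_{j,v}}{H_{j,v'}}=\ip v{v'}^j$. Let $\Pi_j$ be the projection onto the Hermite polynomials of degree exactly $j$. For independent uniform $v,v'$ in the hemisphere, set
\[
\beta_j=\big(p^{a'}\,\E_{v,v'}\ip v{v'}^{2j}\big)^{1/4}\le p^{a'/4}(j/p)^{j/4}.
\]
The inequality holds because this even moment equals the one on the sphere, which is at most $(2j-1)!!/p^j$. The sequence $\beta_j$ is nonincreasing.

Suppose that functions $u_v$ all lie in one subspace $W\subset\mathcal H$ of dimension at most $p^{a'}$. Let $\Pi$ be the projection onto $\Pi_jW$. By Cauchy--Schwarz for the Hilbert--Schmidt inner product,
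\[\E_v\|\Pi H_{j,v}\|_{\mathcal H}^2=\big\langle\Pi,\ \E_v[H_{j,v}\otimes H_{j,v}]\big\rangle\le\beta_j^2 .\]
Since $\ip{u_v}{H_{j,v}}=\ip{\Pi_ju_v}{\Pi H_{j,v}}$, we obtain
\begin{equation}\label{dim}
|\E_v\ip{u_v}{H_{j,v}}|\le\beta_j\big(\E_v\|\Pi_ju_v\|_{\mathcal H}^2\big)^{1/2}.
\end{equation}

\emph{High degrees are negligible.} Expand $F(t,y)=\sum_jF_j(y)H_j(t)$, so that $F_j(y)=\E_v\ip{f_v(\cdot,y)}{H_{j,v}}$. We apply (\ref{dim}) twice. Each time, $u_v$ is the image of $f_v$ under a linear map that does not depend on $v$.

First take $u_v=\int f_v(\cdot,y)\,\mathrm{sign}F_j(y)\,d\mu(y)$. Its $L^1$ norm is at most $1$ and its $L^2$ norm is at most $K$. Gaussian hypercontractivity \cite{od} states that $\|\Pi_ju\|_{L^2}\le(s-1)^{j/2}\|u\|_{L^{s/(s-1)}}$ for $s\ge2$. By H\"older's inequality, $\|u_v\|_{L^{s/(s-1)}}\le K^{2/s}$. With $s=2\log K$, we get
\[\int|F_j|\,d\mu\le e\,\beta_j\,(2\log K)^{j/2}.\]
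Next take $u_v=f_v(\cdot,y)$ for fixed $y$, and let $j_0=\lceil\log K\rceil$. Squaring (\ref{dim}), summing over $j\ge j_0$ and integrating gives $\int\sum_{j\ge j_0}F_j^2\,d\mu\le\beta_{j_0}^2K^2$.

Let $q_y=\sum_{j\le2k+1}F_j(y)H_j$, and let $\Delta(y)$ be the distance from $F(\cdot,y)$ to $q_y$ in $L^2(N(0,1))$. The two estimates give
\[
\int\Delta\,d\mu\le e\,p^{a'/4}\sum_{j\ge2k+2}\Big(\frac{4j_0^3}p\Big)^{j/4}+p^{a'/4}\Big(\frac{e^4j_0}p\Big)^{j_0/4}.
\]
The right side does not depend on $\mathcal L$, and it tends to $0$ because $a'<2k+2$.

\emph{Restoring nonnegativity.} For each $s>0$ there is $C_s$ such that every polynomial $q$ of degree at most $2k+1$ satisfies
\[\mathrm{dist}_{L^2}(q,\mathcal P_+)\le s\|q\|_{L^1}+C_s\|\min(q,0)\|_{L^2}.\]
Indeed, the last norm is continuous and positive on the compact set where $\|q\|_{L^1}=1$ and the distance is at least $s$.

Since $F\ge0$, we have $\|q_y\|_{L^1}\le F_0(y)+\Delta(y)$ and $\|\min(q_y,0)\|_{L^2}\le\Delta(y)$. Hence the integral of $\mathrm{dist}_{L^2}(F(\cdot,y),\mathcal P_+)$ against $\mu$ is at most $s+o(1)$ for every $s$, and so it tends to $0$. By Lemma \ref{hard} and Cauchy--Schwarz,
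\[
\int\E_t\big[F\,(J-1-\delta/4)\big]\,d\mu\le C\int\mathrm{dist}_{L^2}(F(\cdot,y),\mathcal P_+)\,d\mu\longrightarrow0 .
\]
By (\ref{F}), the left side is at least $1-(1+\delta/4)/(1+\delta/2)>0$. This is a contradiction for large $p$.
\end{proof}

The term $\|f\|/K$ in (\ref{good}) accounts for functions concentrated on very small sets. We pay for it with a small part of the contamination. Let
\[\mathcal G=\{g\in L^2(P_0):g\ge0,\ \E_0g=1,\ \|g\|\le2\},\]
which is convex and weakly compact. For square-integrable $\Psi:\R^{p+1}\to\R^N$, the set $\mathcal K_\Psi=\{\E_0[g\Psi]:g\in\mathcal G\}$ is compact and convex. Call $u\in\mathcal K_\Psi$ \emph{central} if
\[u+(u-u')/N\in\mathcal K_\Psi\qquad\text{for all }u'\in\mathcal K_\Psi .\]
The central points form a closed convex set. It is nonempty, because a $d$-dimensional convex body $\mathcal K$ with centroid $0$ satisfies $-\mathcal K\subset d\,\mathcal K$ \cite{sch}.

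\begin{lemma}\label{match}
Let $p$ be large, $N+1\le p^{a'}$ and $(N+1)/K\le\alpha\le\delta/2$. Let $u$ be central for $\Psi$. For every $\theta\in\R^p$ there is a model $P=(1-\delta)I_v+\delta Q$ in $\mathcal M_\delta$ with
\[\E_P\Psi=(1-\alpha)\E_0\Psi+\alpha u\qquad\text{and}\qquad\|\theta-\theta_0\|_2\ge b .\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the span of $1$ and the coordinates of $\Psi$. Choose $v$ by Lemma \ref{rank}, with $\ip v\theta\le0$. Then $\|\theta-bv\|_2\ge b$. Write $u=\E_0[g_*\Psi]$ with $g_*\in\mathcal G$.

Let $f\in\mathcal L$ be nonzero and nonnegative. It is an affine function of $\Psi$, and this affine function is nonnegative on $\mathcal K_\Psi$. Evaluating it at $u+(u-u')/N$ shows that $\E_0[gf]\le(N+1)\E_0[g_*f]$ for every $g\in\mathcal G$. The function $g=1+(f-\E_0f)/\|f\|$ belongs to $\mathcal G$ and is at least $f/\|f\|$. Therefore $\|f\|\le(N+1)\E_0[g_*f]$.

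Define a linear functional on $\mathcal L$ by
\[\mathcal T(f)=(1-\alpha)\E_0f+\alpha\E_0[g_*f]-(1-\delta)I_vf .\]
For nonzero $f\ge0$, the preceding bound and (\ref{good}) give
\[\mathcal T(f)\ge(1-\delta/2)\E_0f+\|f\|/K-(1-\delta)I_vf>0 .\]
The functionals $f\mapsto\E_0[gf]$, with $0\le g\in L^2(P_0)$, form a convex cone in the finite-dimensional dual of $\mathcal L$. If $\mathcal T$ were outside this cone, separation would give a nonzero $f\in\mathcal L$ with $\mathcal T(f)\le0\le\E_0[gf]$ for all such $g$. This $f$ would be nonnegative, a contradiction.

So $\mathcal T$ is represented by some $g\ge0$, and $\E_0g=\mathcal T(1)=\delta$. Let $Q$ have density $g/\delta$ with respect to $P_0$. It has all moments by Cauchy--Schwarz, and it gives the stated value of $\E_P\Psi$.
\end{proof}

\noindent\emph{Lower bound for $\mathsf B_1$.}
Let $m\le p^{2a}$, $\alpha=\delta/2$ and $\Psi_\omega=\nabla\ell(\omega;\cdot)$. We need a point $\omega$ and a central point for $\Psi_\omega$ that together make $\omega$ stationary.

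By (\ref{growth}) and dominated convergence, $\omega\mapsto\Psi_\omega$ is continuous in $L^2(P_0)$. Hence $\mathcal K_{\Psi_\omega}$ is continuous in the Hausdorff metric, and the set $\mathcal C_\omega$ of its central points has a closed graph. Let $\mathbb B$ be a closed ball containing every $\mathcal K_{\Psi_\omega}$. Consider the correspondence
\[
(\omega,u)\ \longmapsto\ \big\{\mathrm{Proj}_\Omega\big(\omega-(1-\alpha)\E_0\Psi_\omega-\alpha u\big)\big\}\times\mathcal C_\omega
\]
on the compact convex set $\Omega\times\mathbb B$. It has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(\omega,u)$.

Apply Lemma \ref{match} to $\Psi_\omega$, $u$ and $\theta=\vartheta(\omega)$. For the resulting model, $\omega=\mathrm{Proj}_\Omega(\omega-\nabla R_P(\omega))$. Thus $\omega$ is stationary, and its error is at least $b$.

\medskip\noindent\emph{Lower bound for $\mathsf B_2$.}
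Let $m\le p^a$, and let $\omega$ minimize $R_{P_0}$ over $\Omega$. Let $\Psi$ list the $N=m+m^2$ entries of $\nabla\ell(\omega;\cdot)$ and $\nabla^2\ell(\omega;\cdot)$. Then $N+1\le p^{a'}$ for large $p$. By (\ref{growth}), the $L^2(P_0)$ norm of $\Psi$ is at most $e^{C\log^2p}$.

Apply Lemma \ref{match} with $\alpha=\eta_p^2$, any central $u$, and $\theta=\vartheta(\omega)$. It gives
\[\|\E_P\Psi-\E_0\Psi\|_2\le3\alpha\,e^{C\log^2p}\le\eta_p/2 .\]
Let $q_0$ be the second-order Taylor polynomial of $R_P-R_{P_0}$ at $\omega$, and put $q(\omega')=-q_0(\omega')+\frac{\eta_p}4\|\omega'-\omega\|_2^2$. Then $\|\nabla q(\omega)\|_2\le\eta_p$, $\|\nabla^2q\|_{op}\le\eta_p$, and
\[
R_P(\omega')+q(\omega')=R_{P_0}(\omega')+\tfrac{\eta_p}4\|\omega'-\omega\|_2^2+o(\|\omega'-\omega\|_2^2).
\]
So $\omega$ is an $\eta_p$-local minimizer of $R_P$, and its error is at least $b$.

When $k=0$, we have $b=r$ and $\Gamma=1$, so the design is $N(0,I)$. This completes the proof of Theorem \ref{main}. \qed

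\subsection*{Proofs for Sections 3 and 4}

\noindent\textbf{Proof of Lemma \ref{unif}:}
Let $\hat\E$ denote the empirical mean. For $B,B'$ in the ball, put $g=G(B^Tx,\epsilon)-G(B'^Tx,\epsilon)$ and $W=1+\|B^Tx\|_2^2+\|B'^Tx\|_2^2$. Then
\begin{equation}\label{inc}
|g|\le CW\min\{1,\|(B-B')^Tx\|_2\}.
\end{equation}
The variable $W$ is sub-exponential. For $j\ge2$, Cauchy--Schwarz therefore gives
\[\E|g|^j\le C^j\,\E\big[W^j\|(B-B')^Tx\|_2^2\big]\le C^jj!\,\|B-B'\|_F^2 .\]
By Bernstein's inequality \cite[Theorem 2.10]{blm}, with probability at least $1-2e^{-s}$,
\[|(\hat\E-\E)g|\le C\big(\|B-B'\|_F\sqrt{s/n}+s/n\big).\]

Take $2^{-l}M$-nets $\mathcal N_l$ of the ball, with $\mathcal N_0=\{0\}$ and $|\mathcal N_l|\le(3\cdot2^l)^{8p}$. Link each point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l-1}$. Apply the last bound to all these links with $s=Cln\zeta^2$, for $1\le l\le l_*=\lceil2\log_2(1/\zeta)\rceil$. Apply Hoeffding's inequality at $B=0$. With probability at least $1-\pi/2$, the deviation at every point of $\mathcal N_{l_*}$ is at most
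\[C\zeta+C\sum_{l\le l_*}\big(2^{-l}\sqrt l\,\zeta+l\zeta^2\big)\le C\zeta .\]

To pass from the net to the ball, use Bernstein's inequality on a $1/4$-net of the unit sphere, and a union bound over subsets. With probability at least $1-\pi/2$,
\begin{equation}\label{sub}
\Big\|\sum_{i\in S}x_ix_i^T\Big\|_{op}\le C\Big(n\zeta^2+|S|\log\frac{en}{|S|}\Big)\qquad\text{for all nonempty }S\subset\{1,\dots,n\}.
\end{equation}
Given $B$, choose $B'\in\mathcal N_{l_*}$ with $\|B-B'\|_F\le M\zeta^2$. By (\ref{sub}) for the full sample, $\hat\E W\le C$ and $\hat\E\|(B-B')^Tx\|_2^2\le C\zeta^4$. So at most $Cn\zeta^2$ indices have $\|(B-B')^Tx_i\|_2>\zeta$. By (\ref{inc}) and (\ref{sub}), they contribute at most $C\zeta^2\log(e/\zeta)\le C\zeta$ to $\hat\E|g|$. The other indices contribute at most $C\zeta\,\hat\E W\le C\zeta$. Finally, $\E|g|\le C\zeta^2$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{finite}:}
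The error never exceeds $2r$, so we may assume that $\zeta$ is below a small constant. We may also take $\delta$ to be the actual fraction of outliers. Write the sample mean as $\E_n=(1-\delta)\hat\E+\delta\E_Q$, where $\hat\E$ averages over the clean points.

Consider a feasible $(\theta,U)$ with $\theta=\theta_0+bv$, $b>0$ and $\|v\|_2=1$. Use the notation of Lemma \ref{lev} with $\phi=x$. Put $\varrho=1+\rho(y-\ip\theta x)$, and abbreviate $\psi(\ip\theta x-y)$ to $\psi$.

On clean data, each of $\varrho w$, $\varrho D$, $w\psi\xi$, $w$, $D$ and $\xi^2$ has the form required in Lemma \ref{unif}, for either value of $\iota$. To see this, take $B=[UO,\ bv,\ v]$, where $O$ is an orthogonal matrix whose first columns are $e_1,\dots,e_5$. So, with probability at least $1-\pi$, all their empirical means are within $C\zeta$ of their expectations, uniformly over the parameters. If an auxiliary sample is used, we include $w$, $D$ and $\xi^2$ for that sample in this event. On the event, $\E_\nu[xx^T]\preceq CI$ in every case, and Jensen's inequality gives $1/C\le Z\le1$.

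We prove the bounds under the following conditions, for some $\eta\in[0,1]$:
\begin{equation}\label{approx}
\ip{\nabla_\theta\hat R_n}{\theta-\theta_0}\le\eta,\qquad|\hat R_n'|\le\eta,\qquad\hat R_n''\ge-\eta .
\end{equation}
Here primes denote derivatives at $0$ along each of the five curves of Lemma \ref{lev}. A local minimizer satisfies (\ref{approx}) with $\eta=0$.

Let $S=\delta\,\E_Q[w^2\xi^2]$. The first condition gives $b\,\E_n[w\psi\xi]\le\eta$. As $\E[1/w]\le1+\tau^2$, Lemma \ref{drift} and Cauchy--Schwarz give $\E_n[w\psi\xi]\ge cb-C\zeta-C\sqrt{\delta S}$. Hence
\begin{equation}\label{b}
b\le C\big(\sqrt\eta+\zeta+\sqrt{\delta S}\big).
\end{equation}

Next, differentiate the identity $\E_n[\varrho w]=\hat R_nZ$ twice along each curve, and sum. Since $|Z'|\le\E_\nu|\xi|\le C$, we get $\E_n[\varrho D]\ge\hat R_n\,\E_\nu D-C\eta$. By (\ref{D}) and $1\le\varrho\le C$, we also have $\delta\,\E_Q[\varrho D]\le C\delta-2S$. Together these give
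\begin{equation}\label{S}
2S\le(1-\delta)\hat\E[\varrho D]-\hat R_n\,\E_\nu D+C(\delta+\eta).
\end{equation}

Part (a): Let $\varrho_0=1+\E\rho(\epsilon)$. The function $\rho$ is Lipschitz, $\epsilon$ is independent of $x$, and $|D|\le C(1+\xi^2)$. Therefore
\[
\hat\E[\varrho D]=\varrho_0\,\E D+O(b+\zeta),\qquad\hat\E[\varrho w]=\varrho_0\,\E w+O(b+\zeta).
\]
Moreover, $\E_\nu D=\E D+O(\zeta)$ and $Z=\E w+O(\zeta)$. As $\varrho w$ is bounded, $\hat R_n=\varrho_0+O(\delta+b+\zeta)$. The leading terms in (\ref{S}) cancel, leaving $S\le C(\delta+b+\zeta+\eta)$. Insert this in (\ref{b}), and use $C\sqrt{\delta b}\le b/2+C^2\delta/2$. The result is $b\le C(\delta+\zeta+\sqrt\eta)$.

Part (b): Here $\E_\nu D=0$, so (\ref{S}) gives $S\le C$. By (\ref{b}), $b\le C(\sqrt\delta+\zeta+\sqrt\eta)$.

The population statements follow in the same way, with $\hat\E=\E$ and $\zeta=0$.

Part (c): Keep $U$ on the unit sphere, and let $\eta=1/n$. The derivatives of $\hat R_n$ up to order three are bounded by $M=C(\sqrt n+\max_i\|x_i\|_2)^3$. At each step, check whether
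\begin{enumerate}
\item some $\theta'\in B_2^p(r)$ has $\ip{\nabla_\theta\hat R_n}{\theta-\theta'}>\eta$;
\item the spherical gradient in $U$ has norm above $\eta$;
\item the spherical Hessian in $U$ has an eigenvalue below $-\eta$.
\end{enumerate}
In the first case, move a fraction $c\eta/M$ of the way to $\theta'$. In the other two, move a distance $c\eta/M$ along the corresponding great circle, with the sign chosen so that the first derivative is nonpositive. By Taylor's formula, $\hat R_n$ decreases by at least $c\eta^3/M^2$. Since $0\le\hat R_n\le C$, the method stops within $CM^2n^3$ steps. The final point satisfies (\ref{approx}), and $\sqrt\eta\le\zeta$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:}
The loss $\rho_\alpha$ and its first three derivatives are bounded, and $\psi(t)=te^{-\alpha t^2/2}$ is positive for $t>0$. If $f_0$ is the noise density, then for $t>0$
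\[h(t)=\int_0^\infty\psi(s)\{f_0(s-t)-f_0(s+t)\}\,ds>0 .\]
The density $f_0$ is a mixture of uniform densities on intervals $[-s,s]$. Under each of them, $\psi'$ has mean $\psi(s)/s>0$, so $h'(0)>0$. Part (a) now follows from Theorem \ref{finite}(a); for $\delta>1/2$ it is trivial.

For (b), the two losses have sizes $7p$ and $p$, and both satisfy (\ref{growth}) after rescaling. Apply the proof of the lower bound for $\mathsf B_1$ with $k=0$ and $a=3/4$. \qed

\end{document}
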